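# CONVEXITY SURVIVES ORTHOGONALIZATION: A DIMENSION-FREE LOG-SOBOLEV INEQUALITY FOR HARD SPECTRAL PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonalizing the gradient, as MUON does, generally changes the law that Langevin dynamics samples. Orthogonalizing a suitably padded weight matrix instead represents the posterior under a hard spectral-norm prior exactly. The price is a nonconvex potential on the Stiefel manifold. We prove that this lifted law satisfies a log-Sobolev inequality whenever the original potential is convex. For strongly convex potentials, the constant is at most 60 times a spectral condition number, at every matrix size and at arbitrarily low temperature. The proof rests on an explicit deformation of singular values that flattens at the spectral boundary yet preserves strong log-concavity. For well-conditioned square problems with $d$ parameters and curvature proportional to the width, we obtain a cold-start sampler for the hard posterior that uses $\widetilde O(d^{7/10})$ gradients and singular value decompositions.

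## 1 INTRODUCTION

A bound on the spectral norm of a weight matrix controls how much the matrix can amplify a perturbation. Imposing this bound in a Bayesian model gives the hard posterior

$$\pi_R^{\rm hard}(\mathrm dW)\propto e^{-U(W)}\,\mathbf 1\{\|W\|_2\le R\}\,\mathrm dW,\qquad W\in\mathbb R^{m\times n}.$$

Anonymous (2026) arrive at this law from the geometry of MUON. They observe that the polar map $\mathrm{Ortho}$ cannot simply be applied to the Langevin drift. Their sampler PMLD therefore uses a Moreau–Yosida penalty and targets a softened posterior.

The polar map can also act on the weights. Suppose $m\ge n$, append $n+1$ rows to the parameter, orthogonalize, and keep the first $m$ rows. By a classical matrix version of Archimedes' theorem, this turns a Gaussian prior into the uniform prior on the unit spectral ball. The constraint is then enforced without bias.

However, the composed potential is nonconvex, and its negative curvature grows with the amount of data. This leads to our question: **does a convex posterior still mix quickly after its weights have been orthogonalized?** We show that it does.

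Table 1: Guarantees relevant to the hard posterior, with $d=mn$. The last row assumes $m=n$ and the proportional regime of Section 5. Hypotheses differ between rows.

| Method | Operation counted | Bound |
|---|---|---|
| Moreau–Yosida ULA (Brosse et al., 2017) | gradient and projection | $\widetilde O(d^5)\,\mathrm{poly}(1/\varepsilon)$ |
| General log-concave sampler (Kook & Vempala, 2026) | evaluation | at best $\widetilde O(d^2)$, warm start |
| Dikin walk, linear $U$ (Chen & Kook, 2026) | Dikin step | at best $\widetilde O(d^{3/2})$, warm start |
| Composite sampler (Liu & Chewi, 2026) | Gaussian draw conditioned on the ball | $\widetilde O(d^{1/2})$ calls to an assumed oracle |
| Corollary 4.1 | gradient and SVD | $\widetilde O(d^{7/10})$, cold start |

The paper makes three contributions.

- **Mixing of the lifted posterior.** We bound the log-Sobolev constant for every convex potential. The bound is dimension-free and of optimal order when the spectral condition number is bounded (Theorem 4.1 and Proposition 4.1).
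- **A deformation that preserves strong log-concavity.** We construct a map of singular values whose Jacobian supplies all the convexity that its nonlinearity destroys (Proposition 4.2).
- **Sampling with sublinearly many decompositions.** We reduce the hard posterior to unconstrained problems of condition number three, with no constrained sampling oracle (Theorem 4.2).

## 2 RELATED WORK

**MUON and spectral priors.** Our starting point is Anonymous (2026). Makras & Sabanis (2026) preserve a Gibbs marginal by placing a regularized polar map in the momentum of a kinetic diffusion. Metel (2026) studies uniform sampling from the spectral ball.

**Lifting a constraint.** The lift itself is not new. The law of a block of a random orthogonal matrix is classical (Khatri, 1970; Eaton, 1989). Lan et al. (2014) sample from Euclidean balls by lifting to spheres, and Jauch et al. (2021) sample from Stiefel manifolds through the polar factor. In optimization, the analogous device is the factorization of Burer & Monteiro (2003).

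**Functional inequalities.** Li & Erdogdu (2023) prove a low-temperature log-Sobolev inequality for the Burer–Monteiro problem by analyzing its saddle points. Capel et al. (2026) treat Gibbs measures on manifolds, including Stiefel examples, and lift inequalities from quotients, as we do in Appendix D. The strategy of obtaining weighted inequalities on a convex set by changing its geometry comes from Klartag (2013) and Kolesnikov & Milman (2016). We know of no earlier dimension-free inequality for Stiefel lifts of general strongly convex potentials.

**Constrained sampling.** Dikin walks take $\widetilde O(d\bar\nu)$ steps for a symmetry parameter $\bar\nu$ (Chen & Kook, 2026). Here $\bar\nu\ge n$, because the diagonal section of the ball is a cube. The smaller count of Liu & Chewi (2026) refers to an oracle whose every call is itself a hard-posterior problem. Our outer loop is a variant of the proximal sampler (Lee et al., 2021; Chen et al., 2022). Its backward step uses a smooth surrogate, as Gu et al. (2026) do for polytopes, and is solved by the unconstrained sampler of Chen et al. (2026).

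## 3 BACKGROUND AND PROBLEM SETUP

**Notation.** After transposing if necessary, assume $m\ge n$. Put $r=n$, $d=mn$ and $N=m+n+1$. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\mathcal B_R=\{\|W\|_2\le R\}$. The letters $c,C$ denote positive universal constants.

An odd function $\psi$ acts on $Y=\sum_i\sigma_iu_iv_i^\top$ by $\psi(Y)=\sum_i\psi(\sigma_i)u_iv_i^\top$. The sign function gives $\mathrm{Ortho}$. For smooth $\psi$, divided differences are written $\psi[a,b]=\int_0^1\psi'(ta+(1-t)b)\,\mathrm dt$.

**The exact lift.** Let $\mathrm{St}=\{Q\in\mathbb R^{N\times n}:Q^\top Q=I\}$ carry the Frobenius metric and the uniform probability $\mathrm dQ$. Let $\mathrm{top}(Q)$ be the first $m$ rows of $Q$. Under $\mathrm dQ$, this block has density proportional to $\det(I-W^\top W)^{(N-m-n-1)/2}$ on $\mathcal B_1$ (Eaton, 1989, Chapter 7). Our choice of $N$ makes the exponent zero. Hence

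$$Q\sim\Pi(\mathrm dQ)\propto e^{-U(R\,\mathrm{top}(Q))}\mathrm dQ\quad\Longrightarrow\quad R\,\mathrm{top}(Q)\sim\pi_R^{\rm hard}.\tag{1}$$

**Log-Sobolev constant.** We write $C_{\rm LS}(\Pi)$ for the least constant such that all smooth $f$ satisfy

$$\mathrm{Ent}_\Pi f^2\le2\,C_{\rm LS}(\Pi)\,\mathbb E_\Pi\|\mathrm{grad}f\|_F^2.$$

Along Langevin diffusion on $\mathrm{St}$, the KL divergence to $\Pi$ contracts by $e^{-2t/C_{\rm LS}(\Pi)}$ in time $t$.

## 4 MAIN RESULTS

We first state the functional inequality, then its mechanism, and finally the sampler. Proofs are in the appendix.

### 4.1 MIXING OF THE LIFTED POSTERIOR

**Assumption 4.1 (Convexity and gradient size).** The potential $U$ is $C^2$ near $\mathcal B_R$. On $\mathcal B_R$ it satisfies $MI\preceq\nabla^2U\preceq LI$ and $\|\nabla U\|_2\le G$, where $M\ge0$ and $G\ge1/R$.

The gradient is measured in the operator norm. Define the *spectral condition number* and its truncation by

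$$\kappa_{\rm sp}=\frac G{MR},\qquad\bar\kappa=\min\{r,\kappa_{\rm sp}\},$$

with $\kappa_{\rm sp}=\infty$ if $M=0$. Strong convexity between the rank-one points $\pm Ruv^\top$ shows that $\kappa_{\rm sp}\ge1$.

**Theorem 4.1 (Convexity survives the lift).** *Under Assumption 4.1,*

$$C_{\rm LS}(\Pi)\le4+\min\{4r,\ 56\,\kappa_{\rm sp}\}\le60\,\bar\kappa.$$

The bound does not involve $L$, and it is unchanged when $U$ is multiplied by an arbitrarily large constant. It therefore holds far beyond the range in which the curvature of $\mathrm{St}$ can absorb the nonconvexity of the lifted potential.

**Proposition 4.1 (Lower bounds).**

*(a) If $U=\frac M2\|W\|_F^2$ and $MR^2\ge32N$, then one may take $\kappa_{\rm sp}=1$, and $C_{\rm LS}(\Pi)\ge1/700$.*

*(b) For every $m=n$ there is a strongly convex quadratic $U$ with $C_{\rm LS}(\Pi)\ge r/55\ge\sqrt{\kappa_{\rm sp}}/625$.*

Thus the theorem has the right order both for bounded $\kappa_{\rm sp}$ and over all convex potentials.

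### 4.2 A DEFORMATION THAT PRESERVES STRONG LOG-CONCAVITY

Motion on $\mathrm{St}$ barely changes a singular value of $W$ that is close to $R$. The Euclidean log-Sobolev inequality for $\pi_R^{\rm hard}$ is therefore too weak for our purpose. We look for flat coordinates that have the same degeneracy at the boundary.

Given $p>0$, let $\rho>0$ solve $\rho-\tanh(p\rho)/p=R$, and put

$$\phi(y)=y-\frac{\sinh(py)}{p\cosh(p\rho)}.\tag{2}$$

This function maps $[-\rho,\rho]$ increasingly onto $[-R,R]$, and $\phi'(\pm\rho)=0$.

**Proposition 4.2 (Lossless pullback).** *Under Assumption 4.1, let $p\ge\max\{28G,\sqrt{12M}\}$. If $W\sim\pi_R^{\rm hard}$, then the law of $\phi^{-1}(W)$ is $M$-strongly log-concave on $\mathcal B_\rho$.*

The key is an inequality for the matrix map $Y\mapsto\sinh(Y)$. Let $\mathcal D(Y)$ be its divergence, that is, the trace of the linear operator $D\sinh(Y)$ on $\mathbb R^{m\times n}$.

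**Lemma 4.1 (The divergence controls the second derivative).** *For all $Y,E\in\mathbb R^{m\times n}$,*

$$\|D^2\sinh(Y)[E,E]\|_*\le14\,\nabla^2\mathcal D(Y)[E,E],\qquad\langle E,D\sinh(Y)[E]\rangle\le3\,\nabla^2\mathcal D(Y)[E,E].$$

The nuclear norm on the left is what allows $G$ to be an operator-norm bound.

### 4.3 FINITE-TIME SAMPLING ERROR

Fix an odd $\vartheta\in C_c^\infty(\mathbb R)$ with $0\le\vartheta\le1$ on $[0,\infty)$ and $\vartheta=1$ on $[1/10,3]$. Then $\vartheta(Z)$ is a smooth substitute for $\mathrm{Ortho}(Z)$. For $Z\in\mathbb R^{N\times n}$ define

$$u(Z)=U\big(R\,\mathrm{top}(\vartheta(Z))\big),\qquad\beta=LR^2+GR+N.$$

One evaluation of $\nabla u$ uses one SVD and one gradient of $U$.

---

**Algorithm 1** Sampling with orthogonalized weights

**Require:** number of rounds $K$; inner accuracy $\delta$; stepsize $\eta=c_0/\beta$; $\alpha=1-N\eta$.

1. Set $Q_0=\mathrm{Ortho}(\Xi)$ for a standard Gaussian $\Xi\in\mathbb R^{N\times n}$.
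2. **for** $k=0,\dots,K-1$ **do**
3. Draw fresh standard Gaussian $\Xi,\Xi'$ and set $S=(\Xi^\top\Xi/N)^{1/2}$.
4. Set $Y=\alpha Q_kS+\sqrt{\alpha\eta}\,\Xi'$.
5. Draw $Z$ within TV distance $\delta$ of $\widehat\nu_Y(\mathrm dZ)\propto\exp\{-u(Z)-\|Z-Y\|_F^2/(2\eta)\}\,\mathrm dZ$.
6. Set $Q_{k+1}=\mathrm{Ortho}(Z)$.
7. **end for**; **return** $W_K=R\,\mathrm{top}(Q_K)$.

---

**Theorem 4.2 (Finite-time bound).** *Under Assumption 4.1, for a sufficiently small universal $c_0$, every $\widehat\nu_Y$ is strongly log-concave with condition number at most $3$. The output always lies in $\mathcal B_R$, and*

$$\|\mathcal L(W_K)-\pi_R^{\rm hard}\|_{\rm TV}\le\underbrace{\sqrt{GRr}\;e^{-cK/(\bar\kappa\beta)}}_{\text{mixing}}+\underbrace{K\delta}_{\text{inner sampler}}+\underbrace{CKe^{-cN}}_{\text{smoothing of Ortho}}.$$

**Corollary 4.1 (Complexity).** *Let $0<\varepsilon\le1/4$ and $K=\lceil C\bar\kappa\beta\log(GRr/\varepsilon)\rceil$, and suppose $\varepsilon\ge CKe^{-cN}$. Then TV error $\varepsilon$ is attained with an expected $\widetilde O(\bar\kappa\beta d^{1/5})$ gradients of $U$ and SVDs. The hidden factors are polylogarithmic in $d$, $\beta$ and $1/\varepsilon$.*

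We assume exact arithmetic and count only these two operations. The factor $d^{1/5}$ comes from Chen et al. (2026), so a faster high-accuracy unconstrained sampler would improve it.

## 5 EXAMPLES

**The proportional regime.** Take $m=n$, with $MR^2$, $LR^2$ and $GR$ all of order $n$. In this regime the fluctuations allowed by the likelihood have operator norm comparable to $R$. We have $\bar\kappa=O(1)$ and $\beta=O(\sqrt d)$. For large $n$, the cost is therefore $\widetilde O(d^{7/10})$ at every accuracy $\varepsilon\ge e^{-cn}$.

**Matrix regression.** Let $U=\frac12\|AW-B\|_F^2$ have unique minimizer $\widehat W$. Since $\nabla U=A^\top A(W-\widehat W)$, we may take $G=L(R+\|\widehat W\|_2)$ whenever $LR^2\ge1$. For the radius $R=\|\widehat W\|_2/2$, the ratio used in the Fashion-MNIST experiment of Anonymous (2026), this gives $\kappa_{\rm sp}=3L/M$.

**Euclidean smoothness alone.** On $\mathcal B_R$ we always have $\|\nabla U\|_2\le\|\nabla U(0)\|_2+LR\sqrt r$. If the condition on $G$ in the proportional regime is weakened to $R\|\nabla U(0)\|_2=O(n)$, the cost is still $\widetilde O(d^{6/5})$.

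## 6 CONCLUSION

Orthogonalizing padded weights imposes a hard spectral prior exactly, and convex posteriors continue to mix quickly afterwards. The optimal exponent of $\kappa_{\rm sp}$ in Theorem 4.1 lies between $1/2$ and $1$, and we do not determine it. We do not claim that the exponent $7/10$ is optimal. The results are theoretical and do not cover nonconvex network likelihoods.

## APPENDIX

Appendix A collects standard facts. Appendices B, C and D prove Lemma 4.1, Proposition 4.2 and Theorem 4.1 in turn. Appendix E gives the lower bounds, and Appendix F analyzes the sampler.

Replacing $U$ by $U(R\,\cdot)$ replaces $(M,L,G)$ by $(MR^2,LR^2,GR)$. We therefore take $R=1$ throughout and write $\mu=\pi_1^{\rm hard}$.

## A SINGULAR-VALUE CALCULUS

**(A1) Dilation.** The matrix $\widetilde Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ has eigenvalues $\pm\sigma_i$ and $m-n$ further zeros. For odd $\psi$, the dilation of $\psi(Y)$ is $\psi(\widetilde Y)$.

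**(A2) First derivative** (Noferini, 2017). Let $\psi$ be smooth and odd, and use singular bases of $Y$ with $\sigma_1\ge\dots\ge\sigma_n$. The operator $D\psi(Y)$ is self-adjoint. Its $d$ eigenvalues are $\psi[a,b]$, where $(a,b)$ runs over the following *node pairs* and $E_{ij}$ denotes a matrix unit.

| Eigenvector | Node pair |
|---|---|
| $E_{ii}$ | $(\sigma_i,\sigma_i)$ |
| $(E_{ij}\pm E_{ji})/\sqrt2$, $i<j\le n$ | $(\sigma_i,\pm\sigma_j)$ |
| $E_{ki}$, $i\le n<k\le m$ | $(\sigma_i,0)$ |

**(A3) Convexity** (Lewis, 1995). A convex function on $\mathbb R^n$ that is invariant under permutations and sign changes gives a convex function of a matrix when applied to its singular values.

**(A4) Gaussian matrices** (Davidson & Szarek, 2001). For a standard Gaussian $k\times n$ matrix with $k\ge n$, we have $\mathbb E\sigma_1\le\sqrt k+\sqrt n$. Each of the events $\sigma_1\ge\sqrt k+\sqrt n+t$ and $\sigma_n\le\sqrt k-\sqrt n-t$ has probability at most $e^{-t^2/2}$.

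## B PROOF OF LEMMA 4.1

Put $X=\widetilde Y$ and $H=\widetilde E$. Work in an eigenbasis of $X$, with eigenvalues $\lambda_1\le\dots\le\lambda_{m+n}$. Primes denote derivatives in the direction $H$, or equivalently $E$. Define

$$\Lambda=(\operatorname{tr}e^X)''=\sum_{j,k}\exp[\lambda_j,\lambda_k]H_{jk}^2,\qquad\Omega=\sum_{i,j,k}\omega_{ijk}H_{ij}^2,$$

where

$$\omega_{ijk}=\int_0^1t^2\exp[t\lambda_i,t\lambda_j]\,e^{(1-t)\lambda_k}\,\mathrm dt.$$

The upper right block of $e^X$ is $\sinh(Y)$, so $\Lambda=2\langle E,D\sinh(Y)[E]\rangle$.

**Step 1: a formula for the divergence.** Let

$$\mathcal F(X)=\int_0^1\operatorname{tr}e^{tX}\operatorname{tr}e^{(1-t)X}\,\mathrm dt=\sum_{i,k}\exp[\lambda_i,\lambda_k].$$

The spectrum of $X$ is symmetric, so $\exp$ may be replaced by $\sinh$ in this sum. Counting its terms against (A2) gives

$$\mathcal D=\tfrac14\mathcal F+\tfrac12\sum_{i=1}^n\Big(\cosh\sigma_i-\frac{\sinh\sigma_i}{\sigma_i}\Big)-\tfrac14(m-n)^2.$$

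The even function $\frac13\cosh x-\frac{\sinh x}x$ is convex, because its nonconstant Taylor coefficients are nonnegative. Also $\operatorname{tr}e^X=2\sum_i\cosh\sigma_i+m-n$. Hence (A3) gives

$$\mathcal D''\ge\tfrac14\mathcal F''+\tfrac16\Lambda.$$

**Step 2: convexity of the double trace.** The product rule gives

$$\mathcal F''=2\Omega+2\sum_{i,k}H_{ii}H_{kk}\int_0^1t(1-t)e^{t\lambda_i+(1-t)\lambda_k}\,\mathrm dt.$$

Give $t\in[0,1]$ the probability density proportional to $e^{t\lambda_i+(1-t)\lambda_k}$. One of $t$ and $1-t$ has a nonincreasing density. That variable is a mixture of uniform laws on intervals $[0,s]$, so its squared mean is at most $3/4$ of its second moment. Therefore

$$\mathbb E[t(1-t)]\le\mathbb Et\;\mathbb E(1-t)\le\tfrac{\sqrt3}2\sqrt{\mathbb Et^2\,\mathbb E(1-t)^2}.$$

The integral in $\mathcal F''$ is thus at most $\frac{\sqrt3}2\sqrt{\omega_{iik}\omega_{kki}}$. By the arithmetic–geometric mean inequality, the cross term has absolute value at most $\sqrt3\sum_{i,k}\omega_{iik}H_{ii}^2\le\sqrt3\,\Omega$. So $\mathcal F''\ge(2-\sqrt3)\Omega\ge\Omega/4$, and

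$$\mathcal D''\ge\frac\Omega{16}+\frac\Lambda6\ge\sqrt{\frac{\Omega\Lambda}{24}}.\tag{3}$$

In particular $\mathcal D''\ge\Lambda/6$, which is the second claim of the lemma.

**Step 3: a three-point inequality.** Fix $i\le k$ and any $j$. Set

$$g(x)=\int_0^{1-x}e^{x\lambda_i+y\lambda_j+(1-x-y)\lambda_k}\,\mathrm dy.$$

The second divided difference of $\exp$ at $\lambda_i,\lambda_j,\lambda_k$ is $e_{ijk}=\int_0^1g$. Since $\lambda_i\le\lambda_k$, we have $g(x)\le g(0)=\exp[\lambda_j,\lambda_k]$.

Write $\exp[t\lambda_i,t\lambda_j]$ as an integral over $s\in[0,1]$ and substitute $(x,y)=(ts,t(1-s))$. This shows that $\omega_{ijk}$ is the integral of the same exponential over the simplex with weight $x+y$. Hence $\omega_{ijk}\ge\int_0^1xg(x)\,\mathrm dx$, and

$$e_{ijk}^2=2\int_0^1g(x)\int_0^xg(x')\,\mathrm dx'\,\mathrm dx\le2\exp[\lambda_j,\lambda_k]\,\omega_{ijk}.\tag{4}$$

**Step 4: the nuclear norm.** Duhamel's formula gives $(e^X)''=2\sum_jT^{(j)}$, where $T^{(j)}$ is the symmetric matrix with entries $T^{(j)}_{ik}=e_{ijk}H_{ij}H_{jk}$.

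Split a symmetric matrix $T$ into the columns of its upper triangle and the rows of its strict lower triangle. Each piece has rank at most one, so $\|T\|_*\le2\sum_k(\sum_{i\le k}T_{ik}^2)^{1/2}$. Applying (4) and then Cauchy–Schwarz yields

$$\|(e^X)''\|_*\le4\sqrt2\sum_{j,k}\big(\exp[\lambda_j,\lambda_k]H_{jk}^2\big)^{1/2}\Big(\sum_i\omega_{ijk}H_{ij}^2\Big)^{1/2}\le4\sqrt{2\Lambda\Omega}.$$

For $\|\xi\|_2\le1$ we have $2\langle\xi,\sinh(Y)''\rangle=\langle\widetilde\xi,(e^X)''\rangle\le\|(e^X)''\|_*$. By duality and (3),

$$\|\sinh(Y)''\|_*\le2\sqrt{2\Lambda\Omega}\le2\sqrt{48}\,\mathcal D''\le14\,\mathcal D''.\qquad\square$$

## C PROOF OF PROPOSITION 4.2

Write $\phi=\mathrm{id}-\chi$, where $\chi(y)=\sinh(py)/(p\cosh(p\rho))$, and put $A=D\chi(Y)$. For $\|Y\|_2<\rho$, the eigenvalues of $A$ are

$$\chi[a,b]=\int_0^1\frac{\cosh(p(ta+(1-t)b))}{\cosh(p\rho)}\,\mathrm dt\in(0,1).$$

So $\phi$ is a diffeomorphism between the open balls of radii $\rho$ and $1$. The potential of $\phi^{-1}(W)$ is

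$$V(Y)=U(\phi(Y))+J(Y),\qquad J=-\log\det(I-A).$$

Each $\chi[a,b]$ is jointly convex in $(a,b)$. It is unchanged when $a,b$ are exchanged or both negated. The function $x\mapsto-\log(1-x)-x$ is convex and increasing on $[0,1)$. Summing over node pairs and using (A3), we find that $J-\operatorname{tr}A$ is convex.

Since $\operatorname{tr}A=\mathcal D(pY)/\cosh(p\rho)$, Lemma 4.1 gives, in any direction $E$,

$$\|\chi(Y)''\|_*\le\frac{14}p(\operatorname{tr}A)'',\qquad(\operatorname{tr}A)''\ge\frac{p^2}3\langle E,AE\rangle.$$

Using $p\ge28G$ and then $p^2\ge12M$, we obtain

$$\begin{aligned}V''&\ge M\|(I-A)E\|_F^2-G\|\chi(Y)''\|_*+(\operatorname{tr}A)''\\&\ge M\|E\|_F^2-2M\langle E,AE\rangle+\frac{p^2}6\langle E,AE\rangle\ \ge\ M\|E\|_F^2.\qquad\square\end{aligned}$$

## D PROOF OF THEOREM 4.1

Let $\mathrm{sym}(B)=(B+B^\top)/2$. The tangent projection at $Q\in\mathrm{St}$ is $\zeta\mapsto\zeta-Q\,\mathrm{sym}(Q^\top\zeta)$. Hence a function $F(W)$ of $W=\mathrm{top}(Q)$ has squared Stiefel gradient $\Gamma_W(\nabla F)$, where

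$$\Gamma_W(\xi)=\|\xi\|_F^2-\|\mathrm{sym}(W^\top\xi)\|_F^2.$$

In the next two lemmas, $F$ is positive and smooth on the open unit ball, and both $F$ and $\Gamma_W(\nabla F)$ are bounded.

**Lemma D.1 (Strongly convex potentials).** *If $M>0$, then $\mathrm{Ent}_\mu F^2\le112\,\kappa_{\rm sp}\,\mathbb E_\mu\Gamma_W(\nabla F)$.*

*Proof.* Take $p=28G$. Since $G\ge\max\{1,M\}$, Proposition 4.2 applies. An $M$-strongly log-concave law on a convex set has log-Sobolev constant at most $1/M$ (Bobkov & Ledoux, 2000). With $W=\phi(Y)$, this gives

$$\mathrm{Ent}_\mu F^2\le\frac2M\,\mathbb E\|D\phi(Y)[\nabla F(W)]\|_F^2.$$

It remains to prove

$$\|D\phi(Y)[\xi]\|_F^2\le2p\,\Gamma_W(\xi).\tag{5}$$

Let $\xi_{(a,b)}$ be the coordinates of $\xi$ in the eigenbasis (A2), and let $w_i=\phi(\sigma_i)$. We claim that

$$\Gamma_W(\xi)\ge\sum_{(a,b)}\Big(1-\frac{\phi(a)+\phi(b)}2\Big)\xi_{(a,b)}^2.\tag{6}$$

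A diagonal coordinate has weight $1-w_i^2\ge1-w_i$ in $\Gamma_W$, and a coordinate in a row $k>n$ has weight $1$. For $i<j$, let $\xi_\pm$ be the coordinates at $(\sigma_i,\pm\sigma_j)$ and put $w_\pm=(w_i\pm w_j)/2\ge0$. These two coordinates contribute $\xi_+^2+\xi_-^2-(w_+\xi_++w_-\xi_-)^2$. Since $w_++w_-\le1$, the last square is at most $w_+\xi_+^2+w_-\xi_-^2$. This proves (6).

On $[-\rho,\rho]$ we have $\phi'\ge0$ and $-\phi''\le p$, while $\phi'(\rho)=0$. Thus

$$\phi'(y)^2=-2\int_y^\rho\phi'\phi''\le2p\,(1-\phi(y)).$$

So $\sqrt{1-\phi}$ is $\sqrt{p/2}$-Lipschitz. Factoring a difference of squares gives

$$\phi[a,b]^2\le\frac p2\Big(\sqrt{1-\phi(a)}+\sqrt{1-\phi(b)}\Big)^2\le p\,\big(2-\phi(a)-\phi(b)\big).$$

Together with (A2) and (6), this proves (5). $\square$

**Lemma D.2 (All convex potentials).** *We have $\mathrm{Ent}_\mu F^2\le8r\,\mathbb E_\mu\Gamma_W(\nabla F)$.*

*Proof.* First consider a positive log-concave density $\varrho$ on $(-1,1)$ with distribution function $\Psi$. Both $\Psi$ and $1-\Psi$ are log-concave. Fix $t$ with $v=\Psi(t)\le1/2$, and put $\tau=v/\varrho(t)$.

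Monotonicity of $\varrho/(1-\Psi)$ gives $\varrho\le2\varrho(t)$ to the left of $t$, so $1+t\ge\tau/2$. Concavity of $\log\Psi$ gives $1-t\ge\tau\log(1/v)$. Hence

$$2\sqrt{1-t^2}\,\varrho(t)\ge v\sqrt{2\log(1/v)}.$$

The right side is at least the standard Gaussian density at its $v$-quantile. The case $\Psi(t)\ge1/2$ is symmetric. The increasing transport $T$ from the Gaussian to $\varrho$ therefore satisfies $T'\le2\sqrt{1-T^2}$. The Gaussian log-Sobolev inequality now gives

$$\mathrm{Ent}_\varrho f^2\le8\,\mathbb E_\varrho[(1-t^2)f'(t)^2].\tag{7}$$

Next let $W_t=W_0+tH$, $|t|\le1$, be a segment in $\mathcal B_1$. The quadratic $t\mapsto\Gamma_{W_t}(\xi)$ is nonnegative at $\pm1$ and has leading coefficient $-\|\mathrm{sym}(H^\top\xi)\|_F^2$. Therefore

$$\Gamma_{W_t}(\xi)\ge(1-t^2)\|\mathrm{sym}(H^\top\xi)\|_F^2\ge\frac{1-t^2}r\langle H,\xi\rangle^2.$$

With (7), this proves the asserted inequality for log-concave laws on segments.

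Finally we use localization (Kannan et al., 1995, Corollary 2.4). If $g,h$ are bounded and continuous on a bounded open convex subset of $\mathbb R^d$, with $\int g>0$ and $\int h=0$, then both relations also hold on some segment with weight $\ell^{d-1}$, where $\ell\ge0$ is affine.

Normalize $\mathbb E_\mu F^2=1$. If the lemma failed, we could apply this result to

$$h=(F^2-1)e^{-U},\qquad g=\big(F^2\log F^2-8r\,\Gamma_W(\nabla F)\big)e^{-U}.$$

Since $\ell^{d-1}e^{-U}$ is log-concave, this would contradict the inequality on segments. $\square$

*Proof of Theorem 4.1.* It suffices to treat smooth $f>0$. Let $O\in SO(n+1)$ act on the last $n+1$ rows of $Q$. This action is isometric and preserves $\Pi$. With $O$ uniform, put $\bar f(Q)^2=\mathbb E_Of(OQ)^2$. Then

$$\mathrm{Ent}_\Pi f^2=\mathbb E_{Q\sim\Pi}\,\mathrm{Ent}_O\,f(OQ)^2+\mathrm{Ent}_\Pi\bar f^2.$$

The uniform law on $SO(k)$ has log-Sobolev constant at most $4/(k-2)$ for $k\ge3$ (Meckes, 2019, Chapter 5). For $k=2$ it is a circle of radius $\sqrt2$, with constant $2$. The map $O\mapsto OQ$ is $1$-Lipschitz, so the first term is at most $8\,\mathbb E_\Pi\|\mathrm{grad}f\|_F^2$.

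If $\|W\|_2<1$, the bottom block of $Q$ is $B(I-W^\top W)^{1/2}$ for an orthonormal $n$-frame $B$ in $\mathbb R^{n+1}$. The group $SO(n+1)$ is transitive on such frames. Hence $\bar f(Q)=F(W)$ for a function $F$ that is smooth on the open ball. By Cauchy–Schwarz,

$$\Gamma_W(\nabla F)=\|\mathrm{grad}\bar f(Q)\|_F^2\le\mathbb E_O\|\mathrm{grad}f(OQ)\|_F^2.$$

By (1) and Lemmas D.1 and D.2, the second term is at most $2\min\{4r,56\kappa_{\rm sp}\}\,\mathbb E_\Pi\|\mathrm{grad}f\|_F^2$. $\square$

## E PROOF OF PROPOSITION 4.1

**(a)** Take $G=M$ and the Lipschitz test function

$$F(W)=\min\{1,\ (2-M(1-\|W\|_2))_+\}.$$

By (A4), the unconstrained Gaussian gives $\{\|W\|_2\ge1/2\}$ probability at most $e^{-M/32}$. Conditioning on $\mathcal B_1$ only lowers this probability. Since $F$ vanishes off that event, Jensen's inequality gives $\mathrm{Ent}_\mu F^2\ge\frac M{32}\mathbb E_\mu F^2$.

The gradient of $F$ is supported on the shell $\mathcal S=\{1-2/M<\sigma_1<1-1/M\}$. There, $\Gamma_W(\nabla F)=M^2(1-\sigma_1^2)\le4M$ almost everywhere. The ordered singular values have density proportional to

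$$\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{m-n}e^{-M\sigma_i^2/2}.$$

Increasing $\sigma_1$ by $1/M$ maps $\mathcal S$ into $\{F=1\}$ and lowers this density by a factor of at most $e$. Thus $\mu(\mathcal S)\le e\,\mathbb E_\mu F^2$. It follows that $C_{\rm LS}(\Pi)\ge1/(256e)>1/700$.

**(b)** Put $t=\operatorname{tr}W/r$ and $U(W)=32r\|W-tI\|_F^2+t^2/2$. We may take $M=1/r$ and $G=129r$, so $\kappa_{\rm sp}=129r^2$.

Without the constraint, $t$ is standard Gaussian and independent of $W_0=W-tI$. Jensen's inequality and (A4) give $\mathbb E\|W_0\|_2\le1/4$, so $\|W_0\|_2\le1/2$ with probability at least $1/2$.

Under $\mu$, the unnormalized density of $t$ is $e^{-t^2/2}\,\mathbb P(\|tI+W_0\|_2\le1)$. It is even, supported in $[-1,1]$, and at most $1$. On $[-1/2,1/2]$ it is at least $e^{-1/8}/2$. Hence $\mathrm{Var}_\mu t\ge e^{-1/8}/48>1/55$.

On the other hand, $\Gamma_W(\nabla t)\le1/r$. A log-Sobolev inequality implies the Poincaré inequality with the same constant, so $C_{\rm LS}(\Pi)\ge r/55$. $\square$

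## F CONVERGENCE ANALYSIS

Let $u_\star(Z)=U(\mathrm{top}(\mathrm{Ortho}(Z)))$. Let $\nu_Y$ be the law in step 5 with $u_\star$ in place of $u$. The *ideal chain* is Algorithm 1 with exact draws from $\nu_Y$. We always take $c_0\le1/6400$.

**Lemma F.1 (Regularity).** *On $\mathbb R^{N\times n}$ we have $\|\nabla u\|_2\le CG$ and $|\nabla^2u[E,E]|\le C(L+G)\|E\|_F^2$.*

*Proof.* By (A1), the dilation of $\vartheta(Z)$ is $\int\widehat\vartheta(t)e^{\mathrm it\widetilde Z}\,\mathrm dt$, with $\widehat\vartheta$ rapidly decreasing. Duhamel's formula bounds the first derivative of $e^{\mathrm it\widetilde Z}$ by $|t|\,\|\widetilde E\|$ in each Schatten norm. With Hölder's inequality, it bounds the second derivative by $t^2\|\widetilde E\|_F^2$ in nuclear norm. Hence

$$\|D\vartheta[E]\|_*\le C\|E\|_*,\qquad\|D\vartheta[E]\|_F\le C\|E\|_F,\qquad\|D^2\vartheta[E,E]\|_*\le C\|E\|_F^2.$$

Since $\|\vartheta(Z)\|_2\le1$, Assumption 4.1 applies at $\mathrm{top}(\vartheta(Z))$. The chain rule and duality finish the proof. $\square$

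For small $c_0$, the potential of $\widehat\nu_Y$ therefore has Hessian between $I/(2\eta)$ and $3I/(2\eta)$.

**Lemma F.2 (Cost of smoothing).** *If the singular values of $Y$ lie in $[1/5,2]$, then $\|\nu_Y-\widehat\nu_Y\|_{\rm TV}\le2e^{-2N}$.*

*Proof.* Run the Langevin diffusions for $\widehat\nu_Y$ and $\mathcal N(Y,\eta I)$ from the same point with the same noise. Their difference satisfies $\dot\Delta=-\Delta/\eta-\nabla u$. By Lemma F.1, $\|\Delta\|_2\le CG\eta\le1/20$ at all times, provided $c_0$ is small. A subsequential limit of the joint law gives a coupling

$$Z=Y+\Delta+\sqrt\eta\,\Xi\sim\widehat\nu_Y,\qquad\|\Delta\|_2\le1/20,$$

with $\Xi$ standard Gaussian.

Let $q$ count the singular values of $\sqrt\eta\,\Xi$ that exceed $1/20$. Then $Z$ is a rank-$q$ perturbation of a matrix with singular values in $[1/10,3]$. By Weyl's inequalities, at most $2q$ singular values of $Z$ leave this interval. Thus

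$$|u_\star(Z)-u(Z)|\le G\,\|\mathrm{Ortho}(Z)-\vartheta(Z)\|_*\le2Gq.$$

The function $(\sum_{i\le j}\sigma_i(\Xi)^2)^{1/2}$ is $1$-Lipschitz and has mean at most $2\sqrt{jN}\le\sqrt{j/\eta}/40$. On $\{q\ge j\}$ it exceeds $\sqrt{j/\eta}/20$. Gaussian concentration gives

$$\mathbb P(q\ge j)\le e^{-j/(3200\eta)}\le e^{-2j(G+N)}.$$

Reweighting a probability measure by $w>0$ and normalizing moves it by at most $\mathbb E|w-1|$ in TV. Therefore

$$\|\nu_Y-\widehat\nu_Y\|_{\rm TV}\le\mathbb E|e^{u(Z)-u_\star(Z)}-1|\le\sum_{j\ge1}e^{2Gj}e^{-2j(G+N)}\le2e^{-2N}.\qquad\square$$

**Lemma F.3 (Ideal contraction).** *One ideal round multiplies the KL divergence to $\Pi$ by at most $1-c\eta/\bar\kappa$.*

*Proof.* The two polar factors of a Gaussian matrix are independent. So if $Q\sim\Pi$, then $Z=QS$ has density proportional to $\exp\{-u_\star(Z)-N\|Z\|_F^2/2\}$. Since $N+\alpha/\eta=1/\eta$, the law of $Z$ given $Y=\alpha Z+\sqrt{\alpha\eta}\,\Xi'$ is $\nu_Y$. Thus the ideal round preserves $\Pi$. By data processing, it suffices to show contraction for the channel $Q\mapsto Y$.

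We use the forward-step estimate of Chen et al. (2022). If a law $\pi$ on Euclidean space has log-Sobolev constant at most $A$, then

$$\mathrm{KL}\big(\pi'*\mathcal N(0,hI)\,\big\|\,\pi*\mathcal N(0,hI)\big)\le\frac{\mathrm{KL}(\pi'\|\pi)}{1+h/A}.$$

Indeed, $\pi*\mathcal N(0,tI)$ has constant at most $A+t$, so $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}\le-\mathrm{KL}/(A+t)$ along the heat flow. Singular laws are covered by integrating from $t>0$, using data processing, and letting $t\downarrow0$.

Now condition on $S$, which is independent of $Q$. By (A4) and Markov's inequality, $\|S\|_2\le4$ with probability at least $1/2$. On that event, Theorem 4.1 shows that the image of $\Pi$ under $Q\mapsto\alpha QS$ has constant at most $960\alpha^2\bar\kappa$. The conditional contraction factor is then at most $(1+\eta/(960\bar\kappa))^{-1}$. Off that event it is at most $1$. Joint convexity of KL allows us to average over $S$. $\square$

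*Proof of Theorem 4.2.* The initial law is uniform on $\mathrm{St}$. Its KL divergence to $\Pi$ is at most the oscillation of $U$ on $\mathcal B_1$, which is at most $2Gr$. Lemma F.3 and Pinsker's inequality give the mixing term for the ideal chain.

Since $n/N<1/2$, (A4) shows that, outside an event of probability $Ce^{-cN}$, the singular values of $S$ lie in $[1/4,7/4]$ and $\|\Xi'\|_2\le3\sqrt N$. The singular values of $Y$ then lie in $[1/5,2]$, whatever $Q_k\in\mathrm{St}$ is.

By Lemma F.2, the actual and ideal kernels differ by at most $\delta+Ce^{-cN}$ in TV at every point of $\mathrm{St}$. Couple the chains round by round and apply (1). $\square$

*Proof of Corollary 4.1.* We use Theorem 1.1 of Chen et al. (2026). It concerns a $C^2$ potential on $\mathbb R^D$ with $1$-Lipschitz gradient and log-Sobolev constant $\kappa\ge1$, given a point where the gradient has norm at most $\sqrt{D/\kappa}$. It attains TV error $\delta\le1/4$ with

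$$O\big(\kappa\{D+\log(\kappa D/\delta)\}^{1/5}\log^{13/2}(\kappa D/\delta)\big)$$

gradient queries in expectation.

After rescaling, $\widehat\nu_Y$ meets the smoothness and log-Sobolev hypotheses with $\kappa=3$ and $D=Nn\le3d$. By Lemma F.1, its rescaled gradient at $Y$ has norm at most $C\sqrt{\beta r}$. So $O(\log\beta)$ steps of gradient descent produce the required point. Take $\delta=\varepsilon/(3K)$ in Theorem 4.2 and sum the cost over the $K$ rounds. $\square$
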